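# Duration-Independent Guarantees for Revenue-Driven Online Task Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the online offloading of indivisible tasks to $m$ edge nodes with limited capacities and process slots. Each task can reach only some nodes, occupies the same time interval on any of them, and pays on completion. We ask whether revenue can be guaranteed when task durations are arbitrary. Without eviction, no finite competitive ratio is possible. If a running task may be evicted at the cost of its revenue, we show that the optimal randomized ratio is $\Theta(\log m/\log\log m)$, provided that prices vary by bounded factors. More generally, suppose that the revenue of a task varies across nodes by a factor of at most $1+\xi$, and that the revenue per share of each node lies in a known range of ratio $\theta$. Our polynomial-time algorithm is then $O((1+\xi)\Gamma)$-competitive, where $\Gamma=\log(2m\theta)/\log(2+\log m/\log(2\theta))$. The bound has no other dependence on durations, demands, capacities or slot counts. The lower bound already holds for identical nodes and tasks of unit demand and revenue.

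## 1 INTRODUCTION

An edge provider sells the same computing resources many times, because capacity returns whenever a task leaves. Tasks arrive unannounced, reach only nearby nodes, and last anywhere from milliseconds to days. One long task can therefore block any number of short ones.

Ma *et al.* [1] formulated this setting as the revenue-driven online task offloading (ROTO) problem. They sought a guarantee that depends on the hardware and not on the workload, and stated a ratio of $2(1+\xi)\ln(d+1)$, where $d$ is the largest number of process slots of a node. Their algorithms release resources when tasks finish, but the integer program used as their benchmark does not. Against a benchmark that also reuses resources, the known guarantees for such networks grow with the ratio between the longest and the shortest duration [2], [3], [4].

This paper determines what a duration-independent guarantee costs. Such a guarantee requires eviction, so we let the provider drop a running task and forfeit its revenue. We call the resulting problem ROTO-E. If all tasks have unit demand and revenue and reach every node, eviction makes an online algorithm exactly optimal [5], [6]. Limited reachability changes the problem, because an evicted task might have finished on another node. Even for unit tasks, the only duration-independent ratio previously known to us is the trivial bound $m$, obtained by serving one random node.

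Our algorithm measures time by a clock that advances when enough revenue has passed by some node. On this clock, only logarithmically many lengths matter. The length of a task on the clock is unknown when the task arrives, and most of the design serves to compensate for this.

Our main contributions are as follows.

- Under the price assumptions of Section 3, we give a randomized polynomial-time algorithm for ROTO-E with ratio $O((1+\xi)\Gamma)$, for arbitrary durations (Theorem 4).
- We prove a lower bound of $(1-o(1))\ln m/\ln\ln m$ for randomized algorithms with eviction. It holds for unit tasks and any number of slots per node (Theorem 2).
- For bounded $\xi$ and $\theta$, the optimal ratio is therefore $\Theta(\log m/\log\log m)$. The governing parameter is the number of nodes, and no function of $d$ and $\xi$ alone is achievable.

Section 2 reviews prior work. Section 3 gives the model and the lower bounds. Section 4 presents and analyzes the algorithm, and Section 5 concludes.

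## 2 RELATED WORK

Earlier work falls into two groups, according to whether admission is final.

When it is final, constant ratios are known if usage durations are governed by the resource and not by the request [7], [8]. For request-dependent durations, Lipton and Tomkins [9] studied one machine, and Sun *et al.* [2] studied knapsacks with departures. For large capacities, Ekbatani *et al.* [3] obtained an asymptotically optimal ratio, logarithmic in the ranges of reward rates and durations. Chen *et al.* [4] treated non-stationary rewards. These ratios are all unbounded when durations are arbitrary.

In the second group, accepted requests may be dropped. Feldman *et al.* [10] used free disposal to remove the dependence on weights for non-reusable resources. Faigle and Nawijn [5] and Carlisle and Lloyd [6] showed that evicting the latest deadline is optimal for unit tasks on interchangeable machines. Woeginger [11] and Bar-Noy *et al.* [12] obtained constant ratios on a single resource for special revenue functions. Canetti and Irani [13] showed that general revenues rule out a constant ratio. Epstein *et al.* [14] proved that the deterministic ratio for unit weights on related machines is $m$. In their model, durations depend on the machine and there are no reachability constraints. The reduction of Awerbuch *et al.* [15] from many resources to one passes rejected requests to the next resource, which cannot be done for a task that is evicted later.

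We borrow several ideas. Our bins use the eviction rule of [5], [6]. Thinning an overloaded deterministic solution at random follows Adler and Azar [16], and our rounding is the standard knapsack contention resolution scheme [17]. The nested node sets in our lower bound are in the spirit of [18], [19].

## 3 MODEL AND PROBLEM FORMULATION

We describe the tasks and the nodes, state the problem, and then prove the lower bounds. Unless a base is shown, $\log$ is binary.

### 3.1 Computation Task Model

Tasks arrive one at a time. Task $i$ arrives at time $a_i$ and reveals a deadline $f_i>a_i$, a demand $b_i>0$, a nonempty set $C(i)$ of reachable nodes, and a revenue $\alpha_{ij}b_i>0$ for each $j\in C(i)$. The revenue is paid only if the task runs on node $j$ throughout $[a_i,f_i)$. As in [1], we assume $\max_{j\in C(i)}\alpha_{ij}\le(1+\xi)\min_{j\in C(i)}\alpha_{ij}$. The *value* of the task is $w_i=b_i\min_{j\in C(i)}\alpha_{ij}$.

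### 3.2 Edge Node Execution Model

At any time, node $j$ can run at most $V_j$ tasks, of total demand at most $B_j$. We may assume $b_i\le B_j$ for $j\in C(i)$. The *share* and the *price* of task $i$ on node $j$ are

$$s_{ij}=\max\{b_i/B_j,\ 1/V_j\}\le 1,\qquad p_{ij}=w_i/s_{ij}.$$

Tasks of total share at most 1 can run together. Tasks that can run together have total share at most 2. We assume known numbers $P_j>0$ and $\theta\ge1$ such that

$$P_j\le p_{ij}\le\theta P_j\qquad\text{whenever } j\in C(i). \tag{1}$$

For example, [1] assumes $b_i\ge\min_{j\in C(i)}B_j/V_j$. Then (1) holds with $\theta=\kappa\,\alpha_{\max}/\alpha_{\min}$, where $\kappa$ is the ratio between the largest and the smallest $B_j/V_j$.

### 3.3 Problem Formulation

**Problem 1 (ROTO-E).** *Assign each arriving task to one reachable node or reject it, respecting capacities and slots at all times. A running task may be evicted, after which it is lost. Maximize the revenue of completed tasks.*

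An algorithm is $c$-competitive if its expected revenue on every fixed input is at least $\mathrm{OPT}/c$, where OPT is the offline optimum. A *unit task* has $b_i=\alpha_{ij}=1$. A standard nesting argument (cf. [9]) shows why eviction is needed.

**Theorem 1.** *Without eviction, no randomized algorithm has a finite ratio, even for unit tasks on one node with one slot.*

*Proof.* Suppose an algorithm is $c$-competitive. Assume that $n_0$ tasks have been released, and that $g$ of them are each accepted with probability at least $1/(2c)$ and contain a common future interval $J$. Initially $n_0=g=0$.

Fill $J$ with $n>2cn_0$ consecutive tasks. In expectation, the algorithm accepts at least $n/c-n_0\ge n/(2c)$ of them, so it accepts one with probability at least $1/(2c)$. Cut the input after that task, which does not change this probability, and repeat inside its interval. Once $g>2c$, the acceptance probabilities of mutually overlapping tasks sum to more than 1, a contradiction. □

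**Theorem 2.** *For every integer $d\ge1$, every randomized algorithm for ROTO-E has ratio at least $(1-o(1))\ln m/\ln\ln m$, even for unit tasks and $B_j=V_j=d$.*

*Proof.* First let $m=\beta^h$. Label the nodes $0,\dots,m-1$ by a uniformly random hidden bijection. A *block* is a range of labels $[t,t+\beta c)$, where $c\in\{1,\beta,\dots,\beta^{h-1}\}$ and $t$ is a multiple of $\beta c$.

At time $t$, this block releases one group of tasks for each $r=\beta-1,\dots,1$, in that order. Group $r$ consists of $dc$ tasks with deadline $t+rc$, and they reach the nodes labeled $[t,t+(r+1)c)$. Blocks with the same $t$ are processed from largest to smallest.

Offline, assign group $r$ to the nodes labeled $[t+rc,t+(r+1)c)$, with $d$ tasks on each. A node then runs $d$ tasks for each nonzero base-$\beta$ digit of its label, in consecutive intervals. Hence $\mathrm{OPT}\ge dmh(1-1/\beta)$.

Call an online assignment of a group-$r$ task a *hit* if the chosen node has label at least $t+rc$. The reachable set of every earlier group contains the current one or is disjoint from it. Given the input so far, the label of the chosen node is therefore uniform in $[t,t+(r+1)c)$, and a hit has probability $1/(r+1)$. The expected number of hits is thus at most $dmh(\ln\beta)/\beta$.

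Any other task assigned to the node labeled $x$ arrives by time $x$ and has a deadline after $x$. At most $d$ such tasks complete on that node. For some labeling, the ratio is consequently at least

$$\frac{h(1-1/\beta)}{1+h(\ln\beta)/\beta}.$$

With $\beta=\lceil h\ln^2h\rceil$, this is $(1-o(1))h$. For general $m$, take the largest $h$ with $\beta^h\le m$ and leave the other nodes unused. Then $h=(1-o(1))\ln m/\ln\ln m$. □

Some dependence on $\theta$ is also necessary [13]. The following auxiliary bound calibrates ours.

**Proposition 1.** *On one node with one slot, every randomized algorithm for ROTO-E has ratio at least $\frac13\log(2\theta)$.*

*Proof.* Let $h=\lfloor\log\theta\rfloor$. Each of $n$ consecutive rounds begins with one task of revenue $2^c$ and duration $4^c$ for every $c=0,\dots,h$. The round lengths $X\in\{1,4,\dots,4^h\}$ are independent, with $\Pr[X\ge4^c]=2^{-c}$. Offline, a round earns $\mathbb E\sqrt X=(h+2)/2$ in expectation.

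Credit the algorithm with revenue at a uniform rate while a task runs. It selects $c$ before learning $X$, so it gains at most $2^{-c}\,\mathbb E\min\{X,4^c\}\le3/2$ per round, and at most $\theta$ after the last round. Let $n\to\infty$. □

## 4 ALGORITHMIC DESIGN

We relax ROTO-E (Section 4.1), give a deterministic algorithm for the relaxation (Section 4.2), analyze it (Section 4.3), and round it online (Section 4.4).

The algorithm uses only the order of events. We order simultaneous events with deadlines first and otherwise by arrival order, which preserves all overlaps. We may thus assume that all arrival times and deadlines are positive and distinct.

### 4.1 Relaxing ROTO-E to ROTO-E-LP

A fractional solution gives each pair $j\in C(i)$ a nonincreasing function $x_{ij}(t)\ge0$ on $[a_i,f_i]$, subject to

$$\sum_{j\in C(i)}x_{ij}(a_i)\le1\quad\forall i,\qquad\qquad \sum_{i:\,a_i\le t<f_i}s_{ij}x_{ij}(t)\le1\quad\forall j,t. \tag{2}$$

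Its value is $\sum_{i,j}w_ix_{ij}(f_i)$.

### 4.2 The Online Algorithm for ROTO-E-LP

#### 4.2.1 Preliminaries

We use the parameters

$$k=\lceil\log_{16}\theta\rceil+1,\qquad M=16mk,\qquad \Lambda=\log(16\theta m^2M)+2,$$

$$\lambda=\max\{2,(\Lambda/k)^{1/4}\},\qquad N=\Lambda/\log\lambda+2,$$

$$S=\lambda^3,\qquad D=8N,\qquad R=16(kS+k+N).$$

We have $k=\Theta(\log 2\theta)$ and $\Lambda=\Theta(\log 2m\theta)$. Writing $\rho=\Lambda/k\ge1$, both $kS=O(\Lambda\rho^{-1/4})$ and $N$ are $O(\Lambda/\log(1+\rho))$. Hence

$$R=O(\Gamma),\qquad \Gamma=\frac{\log(2m\theta)}{\log\bigl(2+\log m/\log(2\theta)\bigr)}. \tag{3}$$

**Definition 1 (Pool).** Node $j$ has $k$ *pools*, with *quotas* $P_j,16P_j,\dots,16^{k-1}P_j$. The pool of task $i$ on node $j\in C(i)$ is the one with the smallest quota $q\ge p_{ij}$. Thus

$$w_i\le p_{ij}\le q<16p_{ij}. \tag{4}$$

Let $q_i^*$ be the largest quota among the pools of task $i$. A pool of $i$ is *eligible* for $i$ if its quota is at least $q_i^*/m$.

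The algorithm stores divisible *mass* of tasks. Mass $w_i$ represents one copy of task $i$.

**Definition 2 (Bin and Horizon).** A pool of quota $q$ uses two kinds of *bins*. Its permanent *reservoir* has size $Sq$, and its current *batch* has size $q$. When a bin exceeds its size, the excess mass with the latest deadlines is evicted. Mass that is present at its deadline *completes*. A reservoir then deletes it, whereas a batch keeps counting it as content, although it uses no resources.

The *horizon* of a bin is the earliest time $H$ such that it contains mass at least $q$ with deadlines at most $H$. If there is no such time, the horizon is $\infty$.

**Definition 3 (Phase and Clock).** Each pool divides time into *phases*. A phase begins with an empty batch and zero *credit*. It is *closed* when its credit reaches the quota of the pool. It is *interrupted* when a phase of larger quota closes on the same node. A phase that never ends is *final*.

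The *clock* $F(t)$ is the total quota of all phases closed by time $t$, on all nodes. For infinite horizons, we set $F(\infty)=\infty$.

**Definition 4 (Level).** A closed phase $\varphi=(\sigma_\varphi,\tau_\varphi]$ of quota $q_\varphi$ has *length* $\ell_\varphi=F(\tau_\varphi)-F(\sigma_\varphi)\ge q_\varphi$ and *level* $\lfloor\log_\lambda\ell_\varphi\rfloor$. It is *short* if $\ell_\varphi\le Mq_\varphi$. It is *shrinking* if the preceding phase of its pool was closed and had length at least $\lambda^2\ell_\varphi$.

For each level, a node has a *shelf* that stores one old batch. A shelved batch receives no new mass, but its contents keep running. *Discarding* a batch evicts its running contents.

#### 4.2.2 The Horizon Balanced Allocation Algorithm

The principle of Horizon Balanced Allocation (HBA) is to give each task to the bins that are furthest from completing their quota.

**Algorithm 1. HBA for ROTO-E-LP**

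1. At time 0, begin a phase in every pool.
2. When task $i$ arrives:
   - (a) Put mass $w_i$, called the *seed*, in the reservoir of one of its pools of quota $q_i^*$.
   - (b) Run Algorithm 2 on the reservoirs of its eligible pools.
   - (c) Run Algorithm 2 on the current batches of its eligible pools.
3. At time $f_i$, after any remaining mass of $i$ completes:
   - (a) If some pool eligible for $i$ has a current phase that began before $a_i$, credit $w_i$ to one such phase $\varphi$. This is done whether or not any mass of $i$ completed.
   - (b) If $\varphi$ now closes and is short and shrinking, put its batch on its node's shelf for its level, discarding the batch stored there. If it closes otherwise, discard its batch.
   - (c) If $\varphi$ closed, discard the batches of the phases it interrupts. Begin new phases in their pools and in the pool of $\varphi$.
4. Output $x_{ij}(t)=y_{ij}(t)/(Rw_i)$, where $y_{ij}(t)$ is the mass of task $i$ on node $j$ at time $t$, and $y_{ij}(f_i)$ is the mass that completes.

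**Algorithm 2. Pouring task $i$ into a family of bins**

1. Start with a supply of mass $Dw_i$.
2. While supply remains and some bin has a horizon later than $f_i$, choose a bin with the latest horizon $H$. Add mass to it until its horizon changes or the supply ends. We call this a *step at horizon $H$*.

Every step but the last lowers a horizon to the deadline of some task. With $n$ tasks, a call therefore takes $O(mn)$ steps, and HBA runs in polynomial time.

#### 4.2.3 Example

Take two bins of quota 2. The first holds unit masses with deadlines 5 and 9, and the second holds unit masses with deadlines 6 and 7. A task with deadline 4 and supply 2 lowers the first horizon from 9 to 5, and then the second from 7 to 6. Batches would evict the masses with deadlines 9 and 7, while reservoirs would keep them.

The two kinds of bins have different roles. A reservoir typically completes one quota soon after a phase closes. This pays for the phase unless much shorter phases follow and claim the same completions. Those phases are shrinking, and their shelved batches pay for them.

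### 4.3 Competitive Analysis of HBA

Let $G_1$ and $G_2$ be the total masses completed in reservoirs and in batches. Let $A$ be the total quota of closed phases. We first bound OPT using $A$, and then bound $A$ using $G_1$ and $G_2$.

#### 4.3.1 Basic Properties

**Lemma 1.** *Bins have the following properties, where $q$ is the quota of the bin.*

*(a) Right after a step at horizon $H$, the mass with deadlines before $H$ is at most $q$. The step evicts none of this mass.*

*(b) If a bin of the family has horizon $H>f_i$ after task $i$ is poured, then all of the supply $Dw_i$ was poured at horizons at least $H$.*

*(c) The horizon of a current batch never increases, and its total content never decreases.*

*(d) In a reservoir, the mass with deadlines at most $u$ decreases only through completions. If it equals $y$ at time $t$, the reservoir completes mass at least $y$ in $(t,u]$.*

*(e) When a reservoir evicts mass of task $i$, it holds mass $Sq$ with deadlines at most $f_i$.*

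*Proof.* A step stops once the mass with deadlines before $H$ reaches $q$. Eviction keeps the earliest mass up to the size of the bin, which is at least $q$. These two facts give (a), (c), (d) and (e). For (b), horizons do not increase during pouring, and each step uses the latest one. □

We also record three counting bounds. A closing phase of quota $q$ interrupts phases of total quota less than $q/15$. Hence

$$\text{interrupted phases have total quota at most } A/15. \tag{5}$$

In each of the $mk$ pools, the lengths of closed phases sum to at most $A$. Hence

$$\text{closed phases that are not short have total quota at most } mkA/M=A/16. \tag{6}$$

Let $Y$ be the total content of all batches, each measured at the end of its phase or of the input. The content of a final batch completes, so (5) gives

$$Y/8\le(A+A/15+G_2)/8=2A/15+G_2/8. \tag{7}$$

#### 4.3.2 Bounding the Optimum

**Lemma 2.** $\mathrm{OPT}/(1+\xi)\le\frac{21}{5}A+2G_1+\frac98G_2$.

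*Proof.* Fix an optimal schedule. The left side is at most the total value of its tasks. Each task $i$ that it runs on a node $j$ belongs to at least one of three classes.

*The pool of $i$ on $j$ is not eligible.* Tasks whose whole seed completes have total value at most $G_1$. For any other task, Lemma 1(d) and (e) show that the mass $g_i$ completed by all reservoirs during $(a_i,f_i]$ is at least $Sq_i^*$. By (4),

$$w_i=s_{ij}p_{ij}\le s_{ij}q_i^*/m\le s_{ij}g_i/(mS).$$

Just before any completion, the optimal schedule runs total share at most $2m$. Summing gives at most $2G_1/S\le G_1$. This class thus has value at most $2G_1$.

*The pool is eligible, but $i$ is not credited.* Then a new phase of this pool began during $(a_i,f_i)$. At that moment, a phase of some quota $q'\ge p_{ij}$ closed on node $j$. Charge $w_i\le s_{ij}q'$ to that phase. The tasks charged to it run simultaneously on $j$, so it receives at most $2q'$. This class has value at most $2A$.

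*Task $i$ is credited.* By (4), a closed phase has credit less than twice its quota. Every other phase has credit less than its quota. Closed and interrupted phases thus account for at most $2A+A/15$. Final phases whose batches become full account for at most $G_2$.

The batch of any other final phase always has horizon $\infty$. By Lemma 1(b), each task credited to such a phase poured mass $Dw_i$ into batches at horizon $\infty$. These steps evict nothing, so they pour at most $Y$ in total. The value of these tasks is therefore at most $Y/D\le Y/8$.

Adding the three classes and applying (7) proves the lemma. □

#### 4.3.3 Bounded Loss in Reservoirs

Call a closed phase $\varphi$ *covered* if the reservoir of its pool completes mass at least $q_\varphi$ at times $t$ satisfying

$$t>\sigma_\varphi,\qquad F(t)\le F(\tau_\varphi)+\ell_\varphi/\lambda^2. \tag{8}$$

We use the following observation twice. Suppose a task credited to a short phase $\varphi$ was poured into a bin of quota $q$. Both pools are eligible for the task, so their quotas differ by a factor of at most $m$. Hence

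$$q/m\le\ell_\varphi\le mMq. \tag{9}$$

For a fixed bin, this allows at most $\Lambda$ values of $\lfloor\log\ell_\varphi\rfloor$ and at most $N$ levels.

**Lemma 3.** *Short phases that are not covered have total quota at most $G_1$.*

*Proof.* Let $U$ be this total quota. Let $i$ be credited to such a phase $\varphi$, so that $\sigma_\varphi<a_i<f_i\le\tau_\varphi$. Consider the horizon $H$ of the reservoir of $\varphi$'s pool after $i$ is poured. If $F(H)\le F(\tau_\varphi)+\ell_\varphi/\lambda^2$, then $\varphi$ would be covered by Lemma 1(d). The opposite inequality therefore holds, and $H>f_i$. By Lemma 1(b), mass $Dw_i$ was poured into reservoirs at horizons $H'$ with

$$F(H')>F(f_i)+\ell_\varphi/\lambda^2. \tag{10}$$

Mark this mass, and give it the *scale* $z=2^{\lfloor\log\ell_\varphi\rfloor}$. Note that $F(f_i)-F(a_i)<2z$. The total marked mass is at least $DU$, and at most $G_1$ of it completes. It remains to bound the marked mass that is evicted.

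Fix a reservoir of quota $q$. Let $K(t)$ be the mass it completes by time $t$, and let $K$ be the mass it completes in total. Mass poured at time $a$ belongs to *epoch* $g=\lfloor2K(a)/(Sq)\rfloor$. This epoch ends at the first time $E_g$ with $K(E_g)\ge(g+1)Sq/2$.

If mass of task $i$ is evicted, then $K(f_i)\ge K(a_i)+Sq$ by Lemma 1(d) and (e). Its epoch therefore ends, and

$$a_i<E_g\le f_i. \tag{11}$$

At most $2K/(Sq)$ epochs end. For evicted marked mass of epoch $g$ and scale $z$, (11) gives $F(f_i)\in[F(E_g),F(E_g)+2z)$. Cover this range by at most $3\lambda^2$ disjoint cells of width $z/\lambda^2$. Group the evicted marked mass by epoch, scale, and the cell containing $F(f_i)$.

We claim that each group has mass at most $q$. Consider the last step that pours mass of the group, and let $H'$ be its horizon. By (10) and the width of a cell, the latest deadline $u$ in the group is before $H'$. By (11), none of the group has completed yet.

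None of it has been evicted yet either. At such an eviction, the reservoir would have held mass $Sq$ with deadlines at most $u$. Less than $Sq/2$ has completed since then, because the epoch has not ended. By Lemma 1(d), more than $Sq/2\ge q$ would remain, contradicting Lemma 1(a). Thus the whole group is present after the step, and Lemma 1(a) proves the claim.

By (9), the evicted marked mass of this reservoir is at most

$$\frac{2K}{Sq}\cdot\Lambda\cdot3\lambda^2\cdot q=\frac{6\Lambda K}{\lambda}.$$

Summing over reservoirs gives $DU\le(1+6\Lambda/\lambda)G_1\le DG_1$. □

#### 4.3.4 Bounded Loss in Batches

**Lemma 4.** *Short shrinking phases have total quota at most $\left(\frac1{16}+\frac2{15}\right)A+\frac98G_2$.*

*Proof.* Let $\varphi$ be such a phase, of level $r$, and put $T_\varphi=F(\tau_\varphi)+\lambda^{r+2}$. Let $H$ be the horizon of its batch when it is shelved. There are three cases.

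*Case 1: the batch is discarded at a time $t$ with $F(t)\le T_\varphi$.* It is replaced by the batch of a shrinking phase $\psi$ of level $r$ on the same node, with $\tau_\psi=t$. The predecessor $\psi'$ of $\psi$ is closed and has length at least $\lambda^{r+2}$. Therefore

$$F(\tau_\psi)-F(\sigma_{\psi'})>\lambda^{r+2}\ge F(\tau_\psi)-F(\tau_\varphi),$$

and so $\sigma_{\psi'}<\tau_\varphi<\tau_\psi$.

If $q_\varphi>q_\psi$, the closing of $\varphi$ would have interrupted $\psi'$ or $\psi$. If $q_\varphi=q_\psi$, then $\varphi=\psi'$, whose level is at least $r+2$. Both are impossible, so $q_\varphi\le q_\psi/16$. Each $\psi$ replaces at most one batch. The phases in this case thus have total quota at most $A/16$.

*Case 2: Case 1 does not apply, and $F(H)\le T_\varphi$.* The batch is not discarded by time $H$, so it completes mass $q_\varphi$. These phases have total quota at most $G_2$.

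*Case 3: $F(H)>T_\varphi$.* Let $i$ be credited to $\varphi$. By Lemma 1(b) and (c), mass $Dw_i$ was poured into batches at horizons $H'\ge H$. Since $\ell_\varphi<\lambda^{r+1}$, these horizons satisfy

$$F(f_i)<F(a_i)+\lambda^{r+1}<F(H'). \tag{12}$$

Mark this mass with $r$. Fix a receiving batch and a mark $r$, and consider the last step that pours mass with this mark into the batch. Let $H'$ be its horizon.

The other tasks with this mark in the batch arrived no later, so (12) shows that all their deadlines precede $H'$. All earlier steps in the batch had horizons at least $H'$, and by Lemma 1(a) they evicted none of this mass. The mass marked $r$ is therefore at most the content of the batch.

By (9), each batch receives at most $N$ different marks, so the total marked mass is at most $NY$. A closed phase has credit at least its quota. The phases in this case thus have total quota at most $NY/D=Y/8$.

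Adding the cases and applying (7) proves the lemma. □

#### 4.3.5 Feasibility and Competitive Ratio

**Lemma 5.** *The output of HBA satisfies (2).*

*Proof.* Mass of task $i$ is added only at time $a_i$, and its total is at most $(2D+1)w_i\le Rw_i$. This gives monotonicity and the first constraint.

By (4), mass $y$ in a bin of quota $q$ contributes at most $16y/(Rq)$ to the second constraint. Short phases on node $j$ have lengths in $[P_j,16\theta MP_j]$, so the node uses at most $N$ shelves. It also has $k$ reservoirs and $k$ current batches. Its load is at most $16(kS+k+N)/R=1$. □

**Theorem 3.** *Under the assumptions of Section 3, HBA produces a feasible fractional solution of value at least $\mathrm{OPT}/(23(1+\xi)R)$.*

*Proof.* Every closed phase has a successor in its pool. It therefore belongs to at least one row of the following table.

| Closed phases that… | Total quota at most | Reason |
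|---|---|---|
| are not short | $A/16$ | (6) |
| are short and not covered | $G_1$ | Lemma 3 |
| have an interrupted successor | $A/15$ | (5) |
| have a shrinking successor | $\frac{A}{16}+\left(\frac1{16}+\frac2{15}\right)A+\frac98G_2$ | (6), Lemma 4 |
| are covered, with a successor that is final, or closed and not shrinking | $2G_1$ | see below |

In the last row, a closed successor of $\varphi$ has length greater than $\ell_\varphi/\lambda^2$. All times satisfying (8) therefore lie in $\varphi$ or its successor, and the same is true if the successor is final. Each completion in a reservoir is thus counted for at most two phases.

Summing the rows gives $A\le\frac{31}{80}A+3G_1+\frac98G_2$, so $A\le5G_1+2G_2$. Lemma 2 now yields

$$\mathrm{OPT}\le23(1+\xi)(G_1+G_2).$$

The solution has value $(G_1+G_2)/R$ and is feasible by Lemma 5. □

### 4.4 The Online Algorithm for ROTO-E

#### 4.4.1 The Horizon Balanced Rounding Algorithm

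Horizon Balanced Rounding (HBR) simulates HBA. Its random choices never affect the simulation.

**Algorithm 3. HBR for ROTO-E**

1. Each node tosses a fair coin once. On heads it serves only tasks with $s_{ij}>1/2$, and on tails only tasks with $s_{ij}\le1/2$.
2. After each update of HBA, evict every running task $i$ whose fraction $x_{ij}(t)$ on its node has fallen below its threshold $z_i$.
3. When task $i$ arrives, first update HBA and apply step 2. Then:
   - (a) Choose node $j$ with probability $x_{ij}(a_i)/4$, and reject the task with the remaining probability.
   - (b) Draw $z_i$ uniformly from $(0,x_{ij}(a_i)]$.
   - (c) Admit the task if the coin of $j$ allows it and the total share on $j$ stays at most 1.

#### 4.4.2 Analysis

**Theorem 4.** *Suppose that the revenue of each task varies across nodes by a factor of at most $1+\xi$, and that (1) holds. Then HBR is $368(1+\xi)R$-competitive for ROTO-E. This ratio is $O((1+\xi)\Gamma)$.*

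*Proof.* The total share on a node never exceeds 1, so the schedule is feasible.

Fix $i$ and $j\in C(i)$. With probability $x_{ij}(f_i)/8$, the task chooses $j$, draws $z_i\le x_{ij}(f_i)$, and is allowed by the coin. Condition on this event. If the task is admitted, it completes.

An earlier task $i'$ can be running on $j$ at time $a_i$ only if it chose $j$ and drew $z_{i'}\le x_{i'j}(a_i)$. This has probability $x_{i'j}(a_i)/4$, independently of the conditioning. By (2), the expected share in use is at most $1/4$.

For either outcome of the coin, task $i$ is refused only if the share in use exceeds $1/2$. By Markov's inequality, this has probability at most $1/2$. Task $i$ thus completes on $j$ with probability at least $x_{ij}(f_i)/16$, and it then pays at least $w_i$. Theorem 3 and (3) finish the proof. □

**Corollary 1.** *Fix $\xi\ge0$ and $\varepsilon\in(0,1)$. As $m\to\infty$, the optimal randomized ratio of ROTO-E is*

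- *$\Theta(\log m/\log\log m)$ if $\log(2\theta)\le(\log m)^{1-\varepsilon}$, and in particular for constant $\theta$;*
- *$\Theta(\log\theta)$ if $\theta\ge m^\varepsilon$.*

*Proof.* Evaluate (3) in each range, and compare Theorem 4 with Theorem 2 and Proposition 1. □

### 4.5 Discussions

- *Intermediate Price Ranges.* Between the two ranges of Corollary 1, our bounds differ by a factor of at most $O(\log\log m)$. We have not determined the exact order there.
- *Randomization.* Deterministic algorithms cannot match Theorem 4. Take one node with $B_1=V_1=d$ and all $\alpha_{i1}=1$. A long first task of demand $d$ must be accepted. Then release consecutive short unit tasks until one is accepted. If one is, the ratio is at least $d$. If none is, the ratio grows with their number.
- *Node-Dependent Durations.* Pouring relies on a task having the same deadline on every node, as it does in [1]. Our upper bound does not cover node-dependent or unknown deadlines.
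- *Practical Performance.* The results are worst-case guarantees. We have not optimized the constants and report no experiments.

## 5 CONCLUSION

We studied revenue-driven offloading with arbitrary task durations against an optimum that reuses resources. Without eviction, no finite competitive ratio exists. With eviction and bounded price variation, the optimal randomized ratio on $m$ nodes is $\Theta(\log m/\log\log m)$. A polynomial-time algorithm attains it for indivisible tasks under both capacity and slot constraints.
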